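# A SHORT PROOF OF A CONVERGENCE THEOREM FOR NEWTON-LIKE METHODS UNDER GENERALIZED HÖLDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Cianciaruso's semilocal convergence theorem for Newton-like approximations under generalized Hölder conditions, with the same majorizing sequence and the same error bounds. The inequality defining the parameter of that theorem turns out to say that one step of the method preserves a bound on the residual.

The moduli need only be nondecreasing, with the modulus of the derivative positive away from zero. When the first zero of the majorant equals the radius of the domain, we also assume that the operator is continuous up to the boundary and that this modulus is continuous at that radius. Examples show that the statement is false without these provisos. The same argument gives Yamamoto's theorem for the Lipschitz case.

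**Key Words and Phrases:** Newton-like approximations, majorizing sequences, residual bounds, generalized Hölder conditions.

**Mathematics Subject Classification:** 65J15, 47J25.

## 1. Introduction

Consider an equation

$$f(x)=0, \tag{1}$$

where $f$ is a Fréchet differentiable operator between Banach spaces. Given linear operators $A(x)$ that approximate $f'(x)$, the Newton-like approximations starting from $x_0$ are

$$x_{n+1}=x_n-A(x_n)^{-1}f(x_n),\qquad n\ge 0. \tag{2}$$

For $A=f'$ the basic convergence result is due to Kantorovich [10]. Rheinboldt [12] treated (2) by majorizing sequences in 1968, and Dennis [5] extended his work. In 1987 Yamamoto [13] proved a general theorem under Lipschitz hypotheses. Weaker continuity conditions were then studied by Chen and Yamamoto [2] and by Argyros [1], among others.

In 2004 Cianciaruso [3, Theorem 3.2] obtained a convergence theorem under generalized Hölder conditions. Following earlier work with De Pascale [4], its majorant contains an implicitly defined parameter $\alpha$. The only proof we know is the original one. It is an induction on the step lengths, in which the first two steps are computed separately and the majorant is recovered by regrouping a long chain of estimates. The scalar sequence is handled by comparison with an auxiliary Newton iteration.

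In this paper we run the induction on the residual. A single identity shows that the condition on $\alpha$ is the inequality needed to pass from one residual to the next. All steps are then treated alike, no auxiliary iteration is needed, and the induction itself shows that the limit solves (1).

Section 2 contains this induction and its application to the Lipschitz case. Section 3 contains the main theorem, for nondecreasing moduli with $\omega_f(t)>0$ for $t>0$. Two continuity assumptions, left unstated in [3], are needed when the first zero of the majorant equals the radius of the domain. We close with examples showing that they cannot be omitted, and that the Newton comparison invoked in [3] is not available in general. Our proof therefore also fills a gap.

The idea of bounding the distance from $x_0$ and the residual together is taken from the work of Ferreira and Svaiter on exact and inexact Newton methods ([7], [8, Lemma 7], [9]). It is akin to Pták's nondiscrete induction [11]. Ferreira and Svaiter divide by the derivative of the majorant in their scalar iteration, which is not the case here. What we add is the reading of the condition on $\alpha$ as a residual inequality, and the observation that this inequality also keeps the scalar sequence below the first zero.

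## 2. Convergence of the approximations under Lipschitz hypotheses

We use general moduli from the start, so that the operator argument has to be given only once.

Throughout, $X$ and $Y$ are Banach spaces and $B(x_0,R)\subset X$ is a closed ball. At each interior point $x$, the operator $f:B(x_0,R)\to Y$ is Fréchet differentiable and $A(x)\in\mathcal L(X,Y)$ is given. We assume that $A(x_0)$ is invertible and that, for interior points $x,y$,

$$\|A(x_0)^{-1}(f'(x)-f'(y))\|\le\omega_f(\|x-y\|), \tag{3}$$

$$\|A(x_0)^{-1}(A(x)-A(x_0))\|\le\omega_A(\|x-x_0\|), \tag{4}$$

$$\|A(x_0)^{-1}(f'(x)-A(x))\|\le\omega(\|x-x_0\|), \tag{5}$$

where $\omega_f,\omega_A,\omega:[0,\infty)\to[0,\infty)$ are nondecreasing. Put

$$a:=\|A(x_0)^{-1}f(x_0)\|,\qquad \Omega(r):=\int_0^r\omega_f(s)\,ds .$$

(In the definition of $a$ in [3], $f(x_0)$ is misprinted as $A(x_0)$.) We suppose $a>0$, since otherwise $x_0$ solves (1) and all the sequences are constant.

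We use two standard facts.

- *Banach's lemma.* If $\|U-I\|\le q<1$, then $U$ is invertible and $\|U^{-1}\|\le 1/(1-q)$.
- *The mean value inequality* [6, (8.5.1)]. If $g:[0,1]\to X$ is differentiable and $\|g'\|\le\gamma$ with $\gamma$ nondecreasing, then $\|g(1)-g(0)\|\le\int_0^1\gamma(t)\,dt$.

**Lemma 2.1.** *Assume (3)–(5). Let $\Phi:[0,\infty)\to\mathbb R$ be continuous, with $\Phi(0)=a$ and with smallest zero $\rho\le R$. Let $\omega_A<1$ on $[0,\rho)$ and, if $\rho=R$, let $f$ be continuous on the closed ball. For $0\le u<\rho$ put*

$$h(u):=\frac{\Phi(u)}{1-\omega_A(u)},\qquad T(u):=u+h(u).$$

*Suppose that, for $u=0$ and for $T(0)\le u<\rho$,*

$$\Omega(h(u))+\omega(u)h(u)\le\Phi(T(u)), \tag{6}$$

$$T(u)<\rho. \tag{7}$$

*Then the sequence $r_0=0$, $r_{n+1}=T(r_n)$ increases to $\rho$. The iterates (2) exist, lie in $B(x_0,\rho)$ and tend to a solution $x_*$ of (1), with*

$$\|x_{n+1}-x_n\|\le r_{n+1}-r_n,\qquad \|x_*-x_n\|\le\rho-r_n\qquad(n\ge0). \tag{8}$$

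**Proof.** Since $h>0$, (7) shows that $(r_n)$ increases and stays below $\rho$. As $0<\Phi(r_n)\le r_{n+1}-r_n\to0$, its limit is $\rho$.

Multiplying $f$ and $A$ by $A(x_0)^{-1}$, we may suppose $A(x_0)=I$. We claim that

$$\|x_n-x_0\|\le r_n,\qquad \|f(x_n)\|\le\Phi(r_n). \tag{9}$$

This is true for $n=0$. Assume it for $n$, and write $h=h(r_n)$. By (4) and Banach's lemma, $d:=-A(x_n)^{-1}f(x_n)$ exists and $\|d\|\le h=r_{n+1}-r_n$. Hence $\|x_{n+1}-x_0\|\le r_{n+1}<R$. By (3) and (5), the function $g(t):=f(x_n+td)-(1-t)f(x_n)$ satisfies

$$\|g'(t)\|=\|(f'(x_n+td)-A(x_n))d\|\le(\omega_f(th)+\omega(r_n))\,h\qquad(0\le t\le1).$$

Since $g(0)=0$, the mean value inequality and (6) give

$$\|f(x_{n+1})\|=\|g(1)\|\le\Omega(h)+\omega(r_n)h\le\Phi(r_{n+1}).$$

This proves (9) and the first bound in (8). Summing that bound gives the limit $x_*$ and the second bound. Finally $f(x_*)=0$ by (9) and continuity. $\square$

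The hypotheses of Yamamoto correspond to

$$\omega_f(t)=Kt,\qquad \omega_A(t)=Lt+l,\qquad \omega(t)=Mt+m, \tag{10}$$

with $K>0$, $L,M,l,m\ge0$ and $l+m<1$. Put

$$\sigma:=\max\Big\{1,\frac{L+M}{K}\Big\},\qquad \phi_\sigma(r):=\frac{\sigma K}{2}r^2-(1-l-m)r+a .$$

His theorem, in the form recalled in [3, Theorem 2.1], now follows quickly. It is not used in Section 3.

**Theorem 2.2.** [13] *Assume (3)–(5) with the moduli (10), and let $2\sigma aK\le(1-l-m)^2$. Suppose that the smallest zero $\rho$ of $\phi_\sigma$ satisfies $\rho\le R$, with $f$ continuous on the closed ball if $\rho=R$. Then the conclusions of Lemma 2.1 hold with $\Phi=\phi_\sigma$.*

**Proof.** Let $0\le u<\rho$. Then $\phi_\sigma'(u)<0$, and $\sigma K\ge L+M$ gives

$$1-\omega_A(u)\ge\omega(u)-\phi_\sigma'(u)>0 .$$

Hence, for $0<s\le h=h(u)$,

$$\phi_\sigma(u+s)=\phi_\sigma(u)+\phi_\sigma'(u)s+\frac{\sigma K}{2}s^2\ge(1-\omega_A(u))(h-s)+\omega(u)s+\frac K2s^2>0 .$$

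So $\phi_\sigma$ has no zero in $[u,u+h]$, which gives (7). Taking $s=h$ gives (6). $\square$

**Remark.** This also proves [3, Theorem 2.2], with the same proviso on $\rho$ and $R$. In that theorem $\sigma$ is replaced by the least $\beta\in[1,(1-l-m)^2/(2aK)]$ that bounds the function

$$\frac{t}{t+2}\cdot1+\frac{2}{t+2}\cdot\frac{L+M}{K}$$

on a certain interval $[0,t_{max}]$. This function is a convex combination of $1$ and $(L+M)/K$, and it equals the latter at $t=0$. The least such $\beta$ is therefore $\sigma$, and the two theorems coincide.

## 3. Convergence of the approximations under generalized Hölder hypotheses

For general moduli, the theorem of Argyros [1], as recalled in [3, Theorem 3.1], uses the majorant

$$\psi(r)=\int_0^r\sup_{0\le s\le t}\big(\omega_f(s)+\omega_A(t-s)\big)\,dt-(1-\omega(r))r+a .$$

Cianciaruso uses instead

$$\varphi_\alpha(r):=\alpha\,\Omega(r)-(1-\omega_A(0)-\omega(0))\,r+a ,$$

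which may have a zero when $\psi$ has none. Let $\rho$ be the smallest zero of $\varphi_\alpha$, denoted by $r_\alpha$ in [3]. The parameter $\alpha\ge1$ is required to satisfy

$$\Omega(v-u)+\big(\omega(u)-\omega(0)+\omega_A(u)-\omega_A(0)\big)(v-u)\le\alpha\int_u^v\omega_f(s)\,ds \tag{11}$$

whenever

$$\frac{a}{1-\omega_A(0)}\le u<\rho,\qquad v=u+\frac{\varphi_\alpha(u)}{1-\omega_A(u)}. \tag{12}$$

In [3], (11) is written as a bound on a quotient, and $\alpha$ is the least number with this property. We shall not need minimality.

**Theorem 3.1.** (cf. [3, Theorem 3.2]) *Assume (3)–(5), with $\omega_f(t)>0$ for $t>0$. Let $\alpha\ge1$ satisfy $\varphi_\alpha(R)\le0$, and let $\rho\in(0,R]$ be the smallest zero of $\varphi_\alpha$. Suppose that $\omega_A(\rho)<1$ and that (11) holds for all $u,v$ as in (12). If $\rho=R$, suppose also that $f$ is continuous on the closed ball and that $\omega_f$ is continuous at $R$.*

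*Then the sequence*

$$r_0=0,\qquad r_{n+1}=r_n+\frac{\varphi_\alpha(r_n)}{1-\omega_A(r_n)}$$

*increases to $\rho$. The iterates (2) exist, lie in $B(x_0,\rho)$ and tend to a solution $x_*$ of (1), with*

$$\|x_{n+1}-x_n\|\le r_{n+1}-r_n,\qquad \|x_*-x_n\|\le\rho-r_n\qquad(n\ge0).$$

**Proof.** We check (6) and (7) for $\Phi=\varphi_\alpha$.

*Inequality (6).* Let $0\le u<\rho$, $h=h(u)$ and $v=u+h$. Since $\Phi(u)=(1-\omega_A(u))h$,

$$\Phi(v)=\alpha\int_u^v\omega_f(s)\,ds+\big(\omega(0)+\omega_A(0)-\omega_A(u)\big)h .$$

Thus (6) and (11) are the same inequality. It is assumed for $r_1\le u<\rho$, and for $u=0$ it reads $\Omega(h)\le\alpha\,\Omega(h)$.

*Inequality (7).* From $0=\Phi(\rho)>a-(1-\omega_A(0))\rho$ we get $T(0)=r_1<\rho$. For $u\in[r_1,\rho)$, (6) gives $\Phi(T(u))>0$, so $T(u)\ne\rho$.

Suppose that $T(u)>\rho$ for some $u\in[r_1,\rho)$, and take such points $u_k$ tending to their supremum $c$. The function

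$$S(u):=u+\frac{\Phi(u)}{1-\omega_A(c)}$$

is continuous. Since $\omega_A$ is nondecreasing,

$$\rho<T(u_k)\le S(u_k)\to S(c). \tag{13}$$

If $c<\rho$, then also $S(u)\le T(u)\le\rho$ for $c<u<\rho$. Hence $T(c)=S(c)=\rho$, which we have excluded.

If $c=\rho$, then $S(c)=\rho$. By (13), the points $T(u_k)$, at which $\Phi$ is positive, tend to $\rho$ from the right. The convex function $\Phi$ is nonpositive on $[\rho,R]$, so $\rho=R$. Then $\Phi'(\rho)$ exists and is nonnegative, whence $S'(\rho)\ge1$. This contradicts $S(u_k)>S(\rho)$ with $u_k\to\rho$ from the left.

So (7) holds, and Lemma 2.1 completes the proof. $\square$

**Remark.** By (9), the proof also gives $\|A(x_0)^{-1}f(x_n)\|\le\varphi_\alpha(r_n)$ for every $n$.

We end with two examples, neither of which is needed for the proof.

**Example 1.** In [3], the convergence of $(r_n)$ is referred back to the Lipschitz case. There it rests on the inequality $1-\omega_A(u)\ge-\varphi_\alpha'(u)$, which bounds $T(u)$ by a Newton step for $\varphi_\alpha$. For general moduli this inequality can fail at every $r_n$ with $n\ge1$. Take

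$$R=\tfrac12,\quad a=\tfrac3{16},\quad \omega_f(t)=t,\quad \omega=0,\quad \omega_A(t)=2t+t\big(t-\tfrac14\big)\big(t-\tfrac34\big).$$

Conditions (3)–(5) hold for $f(x)=x^2/2-x+3/16$, $A=f'$ and $x_0=0$. Inequality (11) becomes

$$\omega_A(u)\le\alpha u+\tfrac12(\alpha-1)(v-u).$$

For $\alpha=2$ we have $\varphi_2(u)=(u-\frac14)(u-\frac34)$ and $\rho=\frac14$. Here (11) holds, because $u\varphi_2(u)\le\frac12\varphi_2(u)\le\frac12(v-u)$. For $1\le\alpha<2$ we have $\rho<\frac14$, and (11) fails as $u\to\rho$, because $\omega_A(\rho)>2\rho$.

So the parameter of [3] is $\alpha=2$, and all hypotheses of Theorem 3.1 hold. Nevertheless $1-\omega_A(u)<1-2u=-\varphi_2'(u)$ on all of $(0,\rho)$.

**Example 2.** None of the three provisos made explicit in Theorem 3.1 can be omitted. In (a) and (b) we take $f(x)=x-a$, $A\equiv1$, $x_0=0$ and the least possible parameter, $\alpha=1$.

(a) *Positivity of $\omega_f$.* This is automatic if "increasing" in [3] is read strictly. Otherwise, let

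$$R=2,\quad a=\tfrac32,\quad \omega_f(t)=\max\{t-1,0\},\quad \omega_A(t)=\min\{t,\tfrac78\},\quad \omega=0 .$$

Then $\varphi_1(u)=(2-u)^2/2$ for $u\ge1$, and $\rho=2$. On $[\frac32,2)$ we have $h(u)=4(2-u)^2\le1$. The left side of (6) therefore vanishes, and (11) holds. But $r_2=\frac52>\rho$.

(b) *Continuity of $\omega_f$ at $R$ when $\rho=R$.* Let $R=1$, $a=\frac78$ and $\omega_A(t)=\omega(t)=t/2$. Let $\omega_f(t)=t/4$ for $t\le1$ and $\omega_f(t)=8t$ for $t>1$. Then $\rho=1$, and for $\frac78\le u<1$,

$$h=v-u=(1-u)\,\frac{7-u}{8-4u},\qquad \tfrac43(1-u)<h<\tfrac32(1-u).$$

Hence $v-1>h/4$, and the right side of (11) exceeds $2h$. The left side is $h^2/8+uh<2h$, so (11) holds. But $v>1$, and in particular $r_2>\rho$.

(c) *Continuity of $f$ when $\rho=R$.* Take $f(x)=x^2/2-x+3/8$, $A=f'$, $x_0=0$ and $R=\frac12$, with $\omega_f(t)=\omega_A(t)=t$, $\omega=0$ and $\alpha=1$. Then $x_n=r_n\to R$. Changing the single value $f(R)$ destroys the conclusion and affects no other hypothesis.

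## References

[1] I. K. Argyros, *New unifying convergence criteria for Newton-like methods*, Appl. Math. (Warsaw), **29**(2002), 359-369.

[2] X. Chen, T. Yamamoto, *Convergence domains of certain iterative methods for solving nonlinear equations*, Numer. Funct. Anal. Optim., **10**(1989), 37-48.

[3] F. Cianciaruso, *Convergence theorems for Newton-like methods for operators with generalized Hölder derivative*, Fixed Point Theory, **5**(2004), No. 1, 21-35.

[4] F. Cianciaruso, E. De Pascale, *Newton-Kantorovich approximations when the derivative is Hölderian: old and new results*, Numer. Funct. Anal. Optim., **24**(2003), 713-723.

[5] J. E. Dennis, *Toward a unified convergence theory for Newton-like methods*, In: Nonlinear Functional Analysis and Applications (L. B. Rall, ed.), 425-472, Academic Press, New York (1971).

[6] J. Dieudonné, *Foundations of Modern Analysis*, Academic Press, New York (1960).

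[7] O. P. Ferreira, B. F. Svaiter, *Kantorovich's theorem on Newton's method in Riemannian manifolds*, J. Complexity, **18**(2002), 304-329.

[8] O. P. Ferreira, B. F. Svaiter, *Kantorovich's theorem on Newton's method*, arXiv:1209.5704.

[9] O. P. Ferreira, B. F. Svaiter, *A robust Kantorovich's theorem on inexact Newton method with relative residual error tolerance*, arXiv:1110.3430.

[10] L. V. Kantorovich, G. P. Akilov, *Functional Analysis*, Pergamon Press, Oxford (1982).

[11] V. Pták, *Nondiscrete mathematical induction and iterative existence proofs*, Linear Algebra Appl., **13**(1976), 223-238.

[12] W. C. Rheinboldt, *A unified convergence theory for a class of iterative processes*, SIAM J. Numer. Anal., **5**(1968), 42-63.

[13] T. Yamamoto, *A convergence theorem for Newton-like methods in Banach spaces*, Numer. Math., **51**(1987), 545-557.
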